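# The Matrix Logarithm in Quantum Soft-Bayes Is Unavoidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-Bayes multiplies its iterate by a likelihood factor. To use it for maximum-likelihood quantum state tomography, one must decide how to multiply two non-commuting $D\times D$ matrices $G$ and $\rho$. Q-Soft-Bayes uses $\exp(\log G+\log\rho)$ and inherits the classical guarantees. We prove that this choice is forced, to first order.

Consider any smooth homogeneous product that respects direct sums and is the ordinary product on commuting matrices. Suppose that its derivative at $G=I$ differs anywhere from that of Q-Soft-Bayes. Then, for all large $D$, it has linear regret at every learning rate. It also fails without an adversary: for every $N\ge D^{100}$, there is a data-set of size $N$ on which its batch version needs $\Omega(\min\{D\log N,e^{cD}\})$ iterations to reach a constant optimization error. Q-Soft-Bayes needs $O(\log D)$. The same separation holds for the stochastic version in the limit of small learning rates. In particular, every algebraic formula fails. The main step is to show that a vanishing fraction of a fixed data-set can imitate an adaptive adversary.

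## 1 Introduction

Maximum-likelihood quantum state tomography (ML QST) minimizes an average of logarithmic losses over the $D\times D$ density matrices. When the data commute, it reduces to computing a log-optimal portfolio. That problem has two simple multiplicative algorithms: expectation maximization (EM) [1] and its online relaxation, Soft-Bayes [9].

Lin, Hsu, and Li [7] extended Soft-Bayes to non-commuting data by replacing the product $G\rho$ with $\exp(\log G+\log\rho)$. The resulting algorithm, Q-Soft-Bayes, has the same regret bound as Soft-Bayes. Its batch version has optimization error at most $(\log D)/T$ after $T$ iterations [6].

Many other expressions reduce to $G\rho$ on commuting matrices, for example
$$
\frac{G\rho+\rho G}{2},\qquad G^{1/2}\rho\,G^{1/2},\qquad \rho^{1/2}G\rho^{1/2}. \tag{1}
$$
The first is suggested in [7, Section 5.1] because it is cheaper. The other two are the Lüders and Petz updates. The authors of [7] report that they could not analyse any alternative they tried, and leave open the search for one. We ask the opposite question:

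> Do the guarantees of Soft-Bayes determine its quantum extension?

We show that they do, up to terms of second order in $G-I$. Call an extension *logarithmic* if it agrees with Q-Soft-Bayes to first order. Every other extension fails in three ways.

- **Online.** Its regret is linear in the number of rounds, whatever the learning rate (Theorem 3.4).
- **Batch.** It needs $\Omega(D\log D)$ iterations to reach a constant error on some data-set of polynomial size, and $e^{\Omega(D)}$ iterations if the sample size is unrestricted (Theorem 3.5). In terms of the number of qubits, these bounds are exponential and doubly exponential. The bound for Q-Soft-Bayes is linear.
- **Stochastic.** The same separation holds as the learning rate tends to zero. In that limit the criterion is exact, since every logarithmic extension attains the rate of Q-Soft-Bayes (Corollary 3.6).

The batch result is the main one, and it does not follow from the online result. An adversary can drive the iterates around a loop for ever. A fixed data-set defines a single convex function, on which the algorithm might simply descend. To overcome this, we construct a data-set that plays the adversary's moves one after another.

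### 1.1 Related work

The product $\exp(\log G+\log\rho)$ comes from the matrix exponentiated gradient update [14] and the probability calculus of Warmuth and Kuzmin [15]. Its linearization corresponds to the Bogoliubov–Kubo–Mori metric. Grasselli and Streater [3] characterized this metric among the monotone ones by a duality property. Our characterization is by algorithmic performance, and assumes neither monotonicity nor unitary invariance.

Failures of individual multiplicative updates are known. The $R\rho R$ iteration can cycle [10]. The Petz iteration never decreases the likelihood [8], but can converge to a non-optimal state [11]. The closest result to Theorem 3.4 is due to Zheng [16], who proves linear regret for Oja's algorithm. His proof uses an explicit return cycle, which also applies to the flow generated by the first two products in (1).

Two ideas in our proofs have appeared before. Closed loops are used to detect the absence of a mirror map in [4] and [16]. Lemma B.1 is a version of this idea in which the loop is closed by commuting moves, so that no formula for the product is needed. Creating a long delay by letting a coordinate shrink before it grows is the mechanism in the saddle-point lower bound of Du et al. [2]. To our knowledge, the classification of all extensions and the simulation of an adversary by a fixed likelihood are new.

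Other algorithms improve on Q-Soft-Bayes without extending Soft-Bayes. Tsai, Cheng, and Li [12] solve ML QST in $\tilde O(D^3/\varepsilon^2)$ time. Regret polylogarithmic in $T$ is achieved in [13, 17], and Li and Tseng [5] prove a regret lower bound for all algorithms.

### 1.2 Notations

We write $M^{\mathrm H}$ for the conjugate transpose, $\|M\|$ for the operator norm, and $\oplus$ for the direct sum. Inequalities between matrices refer to the positive semi-definite order. The set of $D\times D$ density matrices is $\mathcal D$.

## 2 Preliminaries

### 2.1 Maximum-Likelihood Quantum State Tomography

A *data-set* is a list of non-zero matrices $A_1,\dots,A_N\ge0$, with repetitions allowed. An ML estimate is
$$
\hat\rho\in\operatorname*{argmin}_{\rho\in\mathcal D}f(\rho),\qquad f(\rho):=-\frac1N\sum_{i=1}^N\log\operatorname{tr}(A_i\rho).
$$
The *optimization error* of $\rho$ is $f(\rho)-f(\hat\rho)$. Rescaling $A_i$ changes $f$ only by a constant. Hence every data-set can be viewed as a list of outcomes of two-outcome measurements.

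### 2.2 Online Quantum State Tomography

In round $t$, Physicist announces $\rho_t\in\mathcal D$, and then Environment announces $A_t\ge0$. The regret $R_T$ is the supremum, over the strategies of Environment, of
$$
\max_{\rho\in\mathcal D}\sum_{t=1}^T\log\frac{\operatorname{tr}(A_t\rho)}{\operatorname{tr}(A_t\rho_t)}.
$$

### 2.3 Q-Soft-Bayes

Given a learning rate $\eta\in(0,1]$, Q-Soft-Bayes starts at $\rho_1=I/D$ and iterates
$$
G_t=(1-\eta)I+\eta M_t,\qquad \rho_{t+1}=\frac{G_t\star\rho_t}{\operatorname{tr}(G_t\star\rho_t)}, \tag{2}
$$
where $G\star\rho=\exp(\log G+\log\rho)$. There are three versions.

- *Online:* $M_t=A_t/\operatorname{tr}(A_t\rho_t)$, where Environment chooses $A_t$.
- *Stochastic:* the same, with $A_t$ drawn independently and uniformly from the data-set.
- *Batch:* $M_t=-\nabla f(\rho_t)$. For commuting data and $\eta=1$, this is EM.

Write $\overline\rho_T:=(\rho_1+\dots+\rho_T)/T$. We quote the following only for comparison.

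**Theorem 2.1** ([7, Appendix C], [6, Theorem 1]). *For $\eta<1$, online Q-Soft-Bayes satisfies*
$$
\frac{R_T}{T}\le\frac{\log D}{\eta T}+\frac{\eta D}{1-\eta}. \tag{3}
$$
*The same bound holds for the expected optimization error of $\overline\rho_T$ in the stochastic version. For $\eta=1$ and $\sum_iA_i>0$, the batch version satisfies $f(\overline\rho_T)-f(\hat\rho)\le(\log D)/T$.*

## 3 Uniqueness of Q-Soft-Bayes

We first define the class of extensions, then state the lower bounds, and finally compare them with existing results.

### 3.1 Quantum Extensions of Soft-Bayes

**Definition 3.1.** A *quantum product* assigns a Hermitian matrix $G\star\rho$ to each pair of positive definite matrices of the same size. It is twice continuously differentiable and has the following properties.

1. $G\star\rho=G\rho$ whenever $G$ and $\rho$ commute.
2. $(aG)\star(b\rho)=ab\,(G\star\rho)$ for all $a,b>0$.
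3. $(G\oplus G')\star(\rho\oplus\rho')=(G\star\rho)\oplus(G'\star\rho')$.

Every quantum product defines an online, a stochastic, and a batch algorithm by (2), for as long as the matrices remain positive definite. In our lower bounds they do remain so.

For Hermitian matrices $\Theta$ and $E$, define
$$
\mathcal L(\Theta)E:=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\log\big((I+sE)\star e^\Theta\big).
$$

**Definition 3.2.** A quantum product is *logarithmic* if $\mathcal L(\Theta)E=E$ for all $\Theta$ and $E$ of all sizes.

The product in Q-Soft-Bayes is logarithmic. The following is proved in Appendix A.

**Proposition 3.3.** *A quantum product that is semi-algebraic on $2\times2$ matrices is not logarithmic.*

This covers the products in (1), and any quantum product built from finitely many sums, products, inverses, and rational powers.

### 3.2 Lower Bounds

In Appendix B, we prove that only logarithmic products can be no-regret.

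**Theorem 3.4.** *Let $\star$ be a quantum product that is not logarithmic. There are $\kappa>0$ and $D_0$ such that its online algorithm has $R_T\ge\kappa T$ for all $D\ge D_0$, all $\eta\in(0,1]$, and all $T$.*

Our main result is proved in Appendix C.

**Theorem 3.5.** *Let $\star$ be a quantum product that is not logarithmic. There are $c,\varepsilon>0$ and $D_0$, depending only on $\star$, with the following property. Let $D\ge D_0$, $N\ge D^{100}$, and $\eta\in(0,1]$, and put*
$$
U:=c\min\{D\log N,\ e^{cD}\}.
$$
*There is a data-set of size $N$ on which the first $\lceil U/\eta\rceil$ iterates of the batch algorithm are positive definite, and every convex combination of them has optimization error at least $\varepsilon$.*

The construction places a small non-commuting block inside a large diagonal state. All but an $O(1/D)$ fraction of the data equal one matrix. This matrix favours a direction in the block, so the error stays large until the block grows.

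A rare data point $A$ enters the gradient through $A/\operatorname{tr}(A\rho)$, and so matters only while $\operatorname{tr}(A\rho)$ is small. On the diagonal part, every quantum product acts as classical Soft-Bayes. We use that part to build timers, which activate chosen data points in prescribed time windows. Each such point delivers one move of an adversary that keeps the block from growing. The moves depend on the trajectory and the trajectory depends on the moves. Brouwer's theorem gives a consistent choice.

The stochastic version is treated in Appendix D.

**Corollary 3.6.** *Fix $u>0$, and run the stochastic algorithm for $T=\lceil u/\eta\rceil$ iterations. As $\eta\to0$, the optimization error of $\overline\rho_T$ behaves as follows.*

*(a) If $\star$ is logarithmic, then on every data-set it converges in probability to a limit of at most $(\log D)/u$.*

*(b) Otherwise, let $D$, $N$, $U$, and $\varepsilon$ be as in Theorem 3.5. There is a data-set of size $N$ on which, for every $u\le U$, it converges in probability to a limit of at least $\varepsilon$.*

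### 3.3 Theoretical Comparison with Existing Results

The guarantee (3) has the form
$$
\frac{\alpha(D)}{\eta T}+\beta(D,\eta),\qquad \lim_{\eta\to0}\beta(D,\eta)=0,
$$
with $\alpha(D)=\log D$. By Corollary 3.6, any stochastic guarantee of this form for a non-logarithmic product must have $\alpha(D)=e^{\Omega(D)}$. This holds whether or not the guarantee is derived from a regret bound. For the product $(G\rho+\rho G)/2$, the difficulty reported in [7] therefore lies in the algorithm itself.

The counterexamples in [10, 11, 16] each use the explicit form of one update, and that of [16] needs a time-varying input. Theorem 3.5 uses fixed data and applies to every non-logarithmic product, however small its deviation from Q-Soft-Bayes. The size of the deviation affects only the constants.

## 4 Discussions

### 4.1 Can a Cheaper Algorithm Still Exist?

Yes, since our results do not bound the time complexity of ML QST. An algorithm may approximate the matrix logarithm to a precision that depends on the target error. It may use another regularizer, as in [12]. It may also keep hidden randomness, as with the random step size that gives Oja's algorithm sublinear regret [18]. What cannot work is to substitute a fixed algebraic formula for the product in (2).

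### 4.2 Limits of the Results

The uniqueness is to first order. For example, $\int_0^1\rho^rG\rho^{1-r}\,\mathrm dr$ is also logarithmic, and we claim nothing for it beyond Corollary 3.6(a).

The data-sets are worst-case ones, and the constants are not optimized. Theorem 3.5 allows any constant learning rate but does not cover line search. Corollary 3.6 concerns the limit $\eta\to0$. We do not know whether sampling noise, at a specially tuned learning rate, can help a non-logarithmic product.

## A Proof of Proposition 3.3

If $\star$ is logarithmic, the formula for the derivative of the matrix exponential gives
$$
\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}(I+sE)\star\rho=\int_0^1\rho^rE\rho^{1-r}\,\mathrm dr. \tag{4}
$$
Take $\rho=\operatorname{diag}(1,\lambda)$ with $\lambda>1$, and let $E$ have off-diagonal entries $1$. The off-diagonal entry of (4) is then $(\lambda-1)/\log\lambda$.

Derivatives of semi-algebraic maps are semi-algebraic. So if $\star$ were semi-algebraic, there would be a non-trivial polynomial identity $P(\lambda,\log\lambda)=0$. This is impossible, because the functions $\lambda^i(\log\lambda)^j$ have distinct orders of growth. ∎

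## B Proof of Theorem 3.4

Fix a non-logarithmic product, and a size $d$ at which Definition 3.2 fails. Properties 1 and 2 of Definition 3.1 give
$$
\mathcal L(\Theta+bI)=\mathcal L(\Theta)\ \text{ for } b\in\mathbb R,\qquad \mathcal L(\Theta)E=E\ \text{ if }E\Theta=\Theta E. \tag{5}
$$
By smoothness, $\mathcal L$ is locally Lipschitz. Moreover, uniformly for bounded $\Theta$ and small Hermitian $F$, the matrix $(I+F)\star e^\Theta$ is positive definite and
$$
\log\big((I+F)\star e^\Theta\big)=\Theta+\mathcal L(\Theta)F+O(\|F\|^2). \tag{6}
$$
By homogeneity, (6) remains valid when any multiple of $I$ is added to $\Theta$.

The next lemma gives an adversary that favours the same direction in every round and yet keeps the iterates bounded.

**Lemma B.1.** *There are a unit vector $v\in\mathbb C^d$ and constants $B,\theta>0$ with the following property. Let*
$$
\mathcal E:=\{E=E^{\mathrm H}:\ \|E\|\le B,\ v^{\mathrm H}Ev\ge3\}.
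$$
*For each $s\in(0,\theta]$, there are continuous maps $\Phi_k$ with values in $\mathcal E$ such that the following holds. If $\Theta_0=0$, $E_k=\Phi_k(\Theta_0,\dots,\Theta_k)$, and*
$$
\|\Theta_{k+1}-\Theta_k-s\mathcal L(\Theta_k)E_k\|\le\theta s \tag{7}
$$
*for all $k<K$, then $\|\Theta_K\|\le B$.*

*Proof.* Choose $\Theta_*$ and $E_*$ with $E_*\ne\mathcal L(\Theta_*)E_*$. After changing the sign of $E_*$ if necessary, there is a unit vector $v$ with
$$
v^{\mathrm H}\big(E_*-\mathcal L(\Theta_*)E_*\big)v>0.
$$

Consider the control system $\dot\Theta=\mathcal L(\Theta)E$, started at $0$. Apply three controls in turn.

1. Apply $\Theta_*$ for unit time. By (5), the system reaches $\Theta_*$.
2. Apply $E_*$ for so short a time that $v^{\mathrm H}(E_*-\mathcal L(\Theta)E_*)v$ stays positive. Call the end point $\Theta_{**}$.
3. Apply $-\Theta_{**}$ for unit time. By (5), the system returns to $0$.

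The path is closed, and $E=\dot\Theta$ on the first and third legs. Hence
$$
8\tau:=\int v^{\mathrm H}Ev=\int v^{\mathrm H}(E-\dot\Theta)v>0.
$$
Replace $E$ by $E-(v^{\mathrm H}Ev)I$, and rescale time and amplitude so that the path takes time $\tau$. By (5), the resulting control $E^\circ$ satisfies $v^{\mathrm H}E^\circ v=0$ and steers $0$ to $-8\tau I$.

For Hermitian $S$ with $\|S\|\le\tau$, define a control $E_S$ on $[0,2\tau)$. It equals $4I-S/\tau$ on the first half and $4I+E^\circ(\cdot-\tau)$ on the second. By (5), it steers $S$ to $4\tau I$ and then to $0$. It satisfies $v^{\mathrm H}E_Sv\ge3$ throughout. Choose $B$ so that all these controls and trajectories have norm at most $B-1$.

Divide the rounds into periods of length $\lceil2\tau/s\rceil$. In each period, let $S$ be the state at its start, scaled down to norm $\tau$ if its norm is larger. In round $i=0,1,\dots$ of the period, play $E_S(is)$. This defines continuous maps $\Phi_k$ with values in $\mathcal E$.

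If a period starts at norm at most $\tau$, then (7) is a perturbed Euler scheme for the trajectory above. The control has at most three jumps. Grönwall's inequality therefore bounds the deviation during the period by $C(s+\theta)$, with $C$ independent of $S$, $s$, and $\theta$. Choose $\theta$ with $2C\theta\le\min\{1,\tau\}$. Then the norm stays at most $B$, and the next period again starts at norm at most $\tau$. ∎

*Proof of Theorem 3.4.* Let $\kappa>0$ be small, let $s=\eta\kappa$, and let $D\ge d+dBe^B$. In round $k+1$, Environment announces
$$
A_{k+1}=(I+\kappa E_k)\oplus I_{D-d},
$$
with $E_k$ given by Lemma B.1. We show by induction that $\rho_{k+1}\propto e^{\Theta_k}\oplus I_{D-d}$ with $\|\Theta_k\|\le B$.

If this holds for $k$, then $\operatorname{tr}(A_{k+1}\rho_{k+1})=1+\kappa\xi$ with $|\xi|\le1$. Thus $G_{k+1}$ is a positive multiple of $(I+s'E_k)\oplus I_{D-d}$, where
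$$
s'=\frac{s}{1+(1-\eta)\kappa\xi}=s\,(1+O(\kappa)).
$$
By Definition 3.1 and (6), the block form is preserved, and (7) holds when $\kappa$ is small enough. Lemma B.1 completes the induction.

Against the comparator $vv^{\mathrm H}\oplus0$, every round contributes at least $\log\frac{1+3\kappa}{1+\kappa}\ge\kappa$ to the regret. ∎

## C Proof of Theorem 3.5

We measure time on a grid $\{0,h,2h,\dots\}$, with one grid step per iteration. The *rate* of a positive function $y$ on the grid is $h^{-1}\log(y(u+h)/y(u))$. Put
$$
\phi(w):=\frac{2}{1+w}-1.
$$

The next lemma describes a timer. A slow variable $x$ makes $y$ fall and then rise, and the rise of $y$ makes $z$ fall. A suitable combination of $y$ and $z$ is then small only near a prescribed time.

**Lemma C.1.** *Let $1/h\ge100$, $L\ge10$, and $u_*\ge200L$ be integers. Let $\Gamma=e^L$ and $\beta\in[e^{20},e^{80}]$. Suppose that $x,y,z$ start at $1$ and have rates*
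$$
-\frac{100}{u_*}(1+\xi_1),\qquad \phi(\beta x+\Gamma y)+\xi_2,\qquad \phi(\Gamma^6y+\Gamma^{10}z)+\xi_3,
$$
*respectively, where $|\xi_i(u)|\le0.01$ for all $u$.*

*(a) If $\beta=e^{80}$, then $y(u_*)<\Gamma^{-4}$. If $\beta=e^{20}$, then $y(u_*)>\Gamma^{-4}$.*

*(b) Suppose that $y(u_*)=\Gamma^{-4}$, and let $u'\in[u_*,u_*+L]$ be a grid point. Then $y(u'),z(u')\ge\Gamma^{-16}$. The function*
$$
\psi(u):=\Big(1+\frac{y(u)}{y(u')}+\frac{z(u)}{z(u')}\Big)^{-1}
$$
*is at least $1/7$ for $|u-u'|\le1$. For all $u$, it satisfies*
$$
\psi(u)\le e^{23}\exp\big(-\tfrac12\min\{|u-u'|,L\}\big).
$$

*Proof.* The rates of $y$ and $z$ lie in $[-1.01,1.01]$, which gives the lower bound on $\psi$. Since $x$ decreases, time splits into three phases.

- *Phase I:* $\beta x\ge e^4$. This phase contains $[0,0.15u_*]$. The rate of $y$ is at most $-0.9$.
- *Phase II:* $e^{-4}<\beta x<e^4$. This phase lasts at most $0.09u_*$. Hence $\log y\le-0.04u_*\le-8L$ throughout it.
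- *Phase III:* $\beta x\le e^{-4}$. This phase contains $[0.85u_*,\infty)$. The rate of $y$ is at least $0.9$ whenever $\Gamma y\le e^{-4}$. Consequently, once $\Gamma y\ge e^{-5}$, this inequality persists.

(a) For $\beta=e^{80}$, Phase I contains $[0,0.75u_*]$, so $\log y(u_*)\le-0.4u_*<-4L$. For $\beta=e^{20}$, Phase III contains $[0.25u_*,\infty)$ and begins with $\log y\ge-0.26u_*$. Hence $\Gamma y(u_*)\ge e^{-5}>\Gamma^{-3}$.

(b) Here $\Gamma y(u_*)=\Gamma^{-3}<e^{-5}$, and $y\le\Gamma^{-1.98}$ on $[u_*,u_*+2L]$. So the rate of $y$ is at least $0.9$ from the start of Phase III until $u_*+2L$. Afterwards, $y$ never falls below $y(u_*+2L)$. Therefore $y(u')\ge\Gamma^{-4}$, and
$$
y(u)/y(u')\ge e^{0.9\min\{u-u',L\}}\qquad(u\ge u').
$$
This proves the upper bound on $\psi$ for $u\ge u'$.

The estimates for the three phases also give $y\le\Gamma^{-7}$ on $[8L,u_*-4L]$. Let $\bar u$ be the last time before $u_*$ at which $\Gamma^6y\le e^{-4}$. Then $\bar u\in[u_*-4L,u_*-L]$, and $\Gamma^6y\le e^{-4}$ on all of $[8L,\bar u]$.

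On $[0,8L]$, we have $z\ge\Gamma^{-9}$. On $[8L,\bar u]$, the variable $z$ increases whenever $\Gamma^{10}z\le1/2$. At all times, its rate is at most $-0.3$ whenever $\Gamma^{10}z\ge2$. Since $\bar u\ge196L$, it follows that
$$
\Gamma^{10}z\ge\tfrac13\ \text{ on }[0,\bar u],\qquad \Gamma^{10}z(\bar u)\le3.
$$
In particular, $z(u')\ge\frac13\Gamma^{-15.05}\ge\Gamma^{-16}$.

On $[\bar u+10,u_*+L]$, we have $\Gamma^6y\ge e^4$, so the rate of $z$ is at most $-0.9$. Hence
$$
z(u)/z(u')\ge e^{0.9(u'-u)-20}\qquad(\bar u\le u\le u').
$$
For $u\le\bar u$, use $z(u)\ge z(\bar u)/9$ and $u'-\bar u\ge L$. This proves the upper bound on $\psi$ for $u\le u'$. ∎

*Proof of Theorem 3.5.* Take $d,v,B,\theta,\mathcal E$ from Lemma B.1, and put
$$
Q:=(B^2+B)(I-vv^{\mathrm H})-2vv^{\mathrm H}.
$$
A Schur complement shows that $E+Q\ge0$ for every $E\in\mathcal E$.

**Step 1: Constants.** Let $s>0$ be small. Constants in $O(\cdot)$ depend only on $\star$, and not on the choices made below. Choose an even integer $J\ge10^6$ such that
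$$
J\sum_{u\ge J/2}ue^{-\sqrt u/2}\le\frac s2,
$$
where the sum is over integers. Put $\sigma:=s/(100J)$. Choose an integer $m$ such that
$$
m\ge\frac1s\,\sup_{u\ge0}\exp\Big(17(\sqrt u+\sigma u+1)-\frac{su}{J}\Big). \tag{8}
$$
The supremum is finite because $17\sigma<s/J$. The constants $s,J,m$ do not depend on $D$, $N$, or $\eta$. From now on, $D$ is large in terms of them. Put
$$
n:=\lfloor sD/m\rfloor,\qquad h:=1/\lceil1000/\eta\rceil,\qquad a:=h/\eta\in[1/1001,\,1/1000].
$$

We use $n$ timers. Starting from $u_1:=J/2$, define
$$
L_j:=\Big\lceil\min\big\{\sqrt{u_j}+\sigma u_j,\ \tfrac1{20}\log N\big\}\Big\rceil,\qquad \Gamma_j:=e^{L_j},\qquad u_{j+1}:=u_j+L_j.
$$
Then $10\le L_j\le u_j/200$. The $u_j$ are distinct integers between $J/2$ and $D\log N$. Since $N\ge D^{100}$,
$$
J\sum_{j=1}^nu_je^{-L_j/2}\le\frac s2+JD^2N^{-1/40}\log N\le s. \tag{9}
$$

We simulate $K:=\lfloor u_{n+1}/J\rfloor$ rounds of the adversary. Round $k\in\{0,\dots,K-1\}$ occupies the window $W_k:=[kJ,(k+1)J)$, with centre $c_k:=(k+\frac12)J$. It is assigned to the timer $j=j(k)$ with $c_k\in[u_j,u_{j+1})$. Timer $j$ serves at most $L_j$ rounds.

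**Step 2: The data-set.** The iterates will have the form $\rho=Z/\operatorname{tr}Z$, where
$$
Z=X\oplus\bigoplus_{j=1}^n(x_jI_m\oplus y_jI_m\oplus z_jI_m)\oplus I_{D-d-3mn}
$$
and $X$ is a $d\times d$ matrix. Initially, $Z=I$. The data-set depends on the parameters
$$
\beta_j\in[e^{20},e^{80}],\qquad \hat y_k,\hat z_k\in[\Gamma_{j(k)}^{-16},1],\qquad \mu_k\in[1/7,J],\qquad E_k\in\mathcal E.
$$
These range over a compact convex set.

Consider the following linear forms $\lambda(Z)$, each with an *intensity* $\pi$.

| | Linear form $\lambda$ | Intensity $\pi$ |
|---|---|---|
| each timer $j$ | $\beta_jx_j+\Gamma_jy_j$ | $2\Gamma_j^{-1}$ |
| each timer $j$ | $\Gamma_j^6y_j+\Gamma_j^{10}z_j$ | $2\Gamma_j^{-10}$ |
| each round $k$, with $j=j(k)$ | $\lambda_k:=\dfrac{y_j}{\hat y_k}+\dfrac{z_j}{\hat z_k}+\dfrac{s\Gamma_j^{17}}{m\mu_k}\operatorname{tr}\big((E_k+Q)X\big)$ | $\Gamma_j^{-17}$ |

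Write each form as $\lambda(Z)=\operatorname{tr}(\Lambda Z)$. Here $\Lambda\ge0$ has the same block structure as $Z$, is scalar on each $m\times m$ block, and vanishes on the last block. Put $\lceil am\pi N/D\rceil$ copies of $I+D\Lambda$ in the data-set.

Since $\Gamma_j\le eN^{1/20}$, rounding changes each count by a relative amount at most $s$. By (9), the intensities sum to at most $1$. So these matrices make up a fraction at most $2am/D$ of the data.

The remaining data, a fraction $p_0$, all equal $A_0:=I+aF_0$, where
$$
F_0:=-\frac sJ(Q+I)\ \oplus\ \bigoplus_{j=1}^n\Big(-\frac{100}{u_j}I_m\oplus-I_m\oplus-I_m\Big)\oplus0.
$$
The matrix $A_0$ is positive definite. Extending $v$ by zeros, we have $v^{\mathrm H}A_0v=1+as/J$.

**Step 3: One iteration.** Suppose that all $x_j,y_j,z_j$ lie in $(0,1]$ and that $0<X\le e^{B+1}I$. Then $D/\operatorname{tr}Z$, $\operatorname{tr}(A_0\rho)$, and $p_0$ all equal $1+O(s)$. Also,
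$$
\operatorname{tr}\big((I+D\Lambda)\rho\big)=(1+O(s))(1+\lambda(Z)).
$$
Collecting the multiples of $I$ in $G=(1-\eta)I-\eta\nabla f(\rho)$ gives $G=g\,(I+hF)$, where $g=1+O(s)$ and
$$
F=(1+O(s))F_0+\sum_\lambda(1+O(s))\frac{m\pi\Lambda}{1+\lambda(Z)}. \tag{10}
$$
Every factor $1+O(s)$ here is a scalar, and the last block of $F$ is zero. By Definition 3.1, the iteration multiplies each timer variable by the corresponding entry of $I+hF$. It replaces $X$ by $(I+hF^X)\star X$, where $F^X$ is the first block of $F$.

Reading off (10), the entries of $F$ for timer $j$ are
$$
\begin{aligned}
x_j:&\quad -(1+O(s))\,100/u_j+O(1/\Gamma_j),\\
y_j:&\quad \phi(\beta_jx_j+\Gamma_jy_j)+O(s+L_j/\Gamma_j),\\
z_j:&\quad \phi(\Gamma_j^6y_j+\Gamma_j^{10}z_j)+O(s+L_j/\Gamma_j).
\end{aligned}
$$
The terms involving $1/\Gamma_j$ arise as follows. The first form acts on $x_j$, the second acts on $y_j$, and at most $L_j$ of the forms $\lambda_k$ act on $y_j$ and $z_j$. We used $\hat y_k,\hat z_k\ge\Gamma_j^{-16}$.

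By (9), $u_j/\Gamma_j\le s$, and we have $h\le10^{-3}$. So for small $s$, the rates satisfy the hypotheses of Lemma C.1, whatever the parameters. These rates also keep the timer variables in $(0,1]$, since $x_j$ always decreases, and $y_j$ and $z_j$ decrease whenever they exceed $2/\Gamma_j$.

**Step 4: Choice of the parameters.** Define a *guarded run* as follows. After each iteration, at the new time $u$, clip the eigenvalues of $X$ to the interval $e^{-su/J}[e^{-B-1},e^{B+1}]$. Put
$$
\Theta(u):=\log X(u)+\frac{su}{J}I,
$$
so that $\|\Theta(u)\|\le B+1$. The guarded run exists for all parameters and depends continuously on them. Step 3 applies to each of its iterations. Let
$$
\psi_k:=\big(1+y_{j(k)}/\hat y_k+z_{j(k)}/\hat z_k\big)^{-1}.
$$

Using the guarded run, map the parameter set to itself by
$$
\begin{gathered}
\beta_j\mapsto\beta_j\Gamma_j^4\,y_j(u_j),\qquad \hat y_k\mapsto y_{j(k)}(c_k),\qquad \hat z_k\mapsto z_{j(k)}(c_k),\\
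\mu_k\mapsto h\sum_{u\in W_k}\psi_k(u),\qquad E_k\mapsto\Phi_k\big(\Theta(0),\Theta(J),\dots,\Theta(kJ)\big),
\end{gathered}
$$
where each scalar is clipped to its interval. By Brouwer's theorem, this map has a fixed point. We use it from now on.

By Lemma C.1(a), no $\beta_j$ is an end point of its interval. Hence $y_j(u_j)=\Gamma_j^{-4}$ for every $j$. Lemma C.1(b) then shows that $\hat y_k$ and $\hat z_k$ are not clipped. So $\psi_k$ is the function in that lemma with $u'=c_k$. It follows that $\mu_k$ is not clipped either, that is, $\mu_k=h\sum_{u\in W_k}\psi_k(u)$.

**Step 5: The data play the adversary's moves.** By (10),
$$
F^X=-(1+O(s))\frac sJ(Q+I)+\sum_{k'}(1+O(s))\frac{s\,(E_{k'}+Q)}{\mu_{k'}(1+\lambda_{k'})}.
$$
We sum this over a window $W_k$.

For $k'\ne k$, the centre $c_{k'}$ is at distance at least $J|k-k'|/2$ from $W_k$. Use $1/(1+\lambda_{k'})\le\psi_{k'}$, Lemma C.1(b), the choice of $J$, and (9). They give
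$$
h\sum_{u\in W_k}\sum_{k'\ne k}\frac1{\mu_{k'}(1+\lambda_{k'})}\le7e^{23}J\sum_{k'\ne k}\Big(e^{-J|k-k'|/4}+e^{-L_{j(k')}/2}\Big)=O(s).
$$

For $k'=k$, put $j=j(k)$. On $W_k$ we have $u\ge u_j-J$, so $\|X\|=O(e^{-su_j/J})$. By (8), the term of $\lambda_k$ that involves $X$ is $O(s)$. Therefore
$$
h\sum_{u\in W_k}\frac1{\mu_k(1+\lambda_k)}=1+O(s).
$$

Combining the two estimates, we obtain
$$
h\sum_{u\in W_k}F^X=s(E_k-I)+O(s^2),\qquad h\sum_{u\in W_k}\|F^X\|=O(s). \tag{11}
$$

Suppose that $\|\Theta(kJ)\|\le B$. By (6) and the second estimate in (11), $\Theta$ moves by $O(s)$ during $W_k$. So no eigenvalue is clipped in that window. Now sum (6) over the window, using (11), the Lipschitz continuity of $\mathcal L$, and $\mathcal L(\Theta)I=I$. This gives
$$
\Theta((k+1)J)=\Theta(kJ)+s\,\mathcal L(\Theta(kJ))E_k+O(s^2).
$$
For small $s$, this is (7). Induction and Lemma B.1 give $\|\Theta(kJ)\|\le B$ for all $k\le K$. Hence the guarded run coincides with the batch algorithm up to time $KJ$.

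**Step 6: Error and duration.** Let $\overline\rho$ be a convex combination of the iterates up to time $KJ$. Its first block has trace $O(1/D)$, and $F_0\le0$ outside that block. Thus $\operatorname{tr}(A_0\overline\rho)\le1+O(1/D)$.

Compare $\overline\rho$ with $(\overline\rho+vv^{\mathrm H})/2$, under which no data point loses more than half of its likelihood. We obtain
$$
f(\overline\rho)-f(\hat\rho)\ge p_0\log\Big(\frac12+\frac{1+as/J}{2\operatorname{tr}(A_0\overline\rho)}\Big)-(1-p_0)\log2.
$$
Since $1-p_0\le2am/D$, the right-hand side is at least $\varepsilon:=s/(10^4J)$ for large $D$.

Finally, for each $j$, either $u_{j+1}\ge(1+\sigma)u_j$ or $u_{j+1}\ge u_j+\frac1{20}\log N$. One of these alternatives holds for at least $n/2$ indices. Therefore
$$
KJ\ge\min\Big\{(1+\sigma)^{n/2},\ \frac n{40}\log N\Big\}-J.
$$
The number of iterations up to time $KJ$ is $KJ/h\ge1000KJ/\eta$. Since $n=\lfloor sD/m\rfloor$, the theorem follows. ∎

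## D Proof of Corollary 3.6

Let $V(\rho,E)$ be the derivative at $s=0$ of $(I+sE)\star\rho$ divided by its trace. It is linear in $E$ and locally Lipschitz in $\rho$. On compact sets of positive definite states, (2) reads
$$
\rho_{t+1}=\rho_t+\eta V(\rho_t,M_t-I)+O(\eta^2).
$$
In the stochastic version, $M_t$ has conditional mean $-\nabla f(\rho_t)$. Suppose that the equation
$$
\dot\rho=V\big(\rho,-\nabla f(\rho)-I\big),\qquad \rho(0)=I/D \tag{12}
$$
has a positive definite solution on $[0,u]$. Stop the algorithm when it leaves a compact neighbourhood of this solution. The accumulated noise is then a martingale with second moment $O(\eta)$. By Doob's and Grönwall's inequalities, the iterates converge to the solution uniformly in probability. So $\overline\rho_T$ converges in probability to the time average of the solution.

(a) We have $\operatorname{tr}(\rho(-\nabla f(\rho)-I))=0$. By (4), the normalization therefore has no first-order effect, and (12) becomes
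$$
\frac{\mathrm d}{\mathrm dr}\log\rho(r)=-\nabla f(\rho(r))-I\ge-I.
$$
The solution thus stays positive definite for all time. Convexity gives
$$
f(\rho(r))-f(\hat\rho)\le\operatorname{tr}\big(\hat\rho\,(-\nabla f(\rho(r))-I)\big)=\frac{\mathrm d}{\mathrm dr}\operatorname{tr}\big(\hat\rho\log\rho(r)\big).
$$
The integral of the right-hand side over $[0,u]$ is at most $\log D$. Jensen's inequality completes the proof of (a).

(b) Fix $D$ and $N$, and take the data-sets of Appendix C along a sequence $\eta\to0$. Their matrices lie in a compact set of positive definite matrices that does not depend on $\eta$. The same is true of the first $\lceil U/\eta\rceil$ batch iterates, because $\Theta$ and the rates of the timers are bounded, and $KJ$ does not depend on $\eta$.

Pass to a subsequence along which the data-sets converge. By the Arzelà–Ascoli theorem, a further subsequence of the interpolated batch iterates converges uniformly on $[0,U]$. The limit is a positive definite solution of (12) for the limiting data-set. The optimization error is jointly continuous in the state and the positive definite data. Hence every time average of this solution has error at least $\varepsilon$, and the first paragraph proves (b). ∎
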